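# A Strong Converse and a Matching Algorithm for Differentially Private Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private top-$k$ selection we receive $n$ samples from a product distribution on $\{0,1\}^d$. Under $(\varepsilon,\delta)$-differential privacy, we must name $k$ coordinates whose average mean is within $\alpha$ of the best possible. Steinke and Ullman proved that small expected error requires $n=\Omega(\sqrt k\log(d/k))$. The standard algorithms pay an additional factor of $\sqrt{\log(1/\delta)}$.

We strengthen the lower bound to a strong converse. Asymptotically, with fewer than $n_0=\sqrt{\pi/6}\,\sqrt k\log(d/k)/(\alpha\varepsilon)$ samples, the probability of success is at most $(k/d)^{\Omega(k)}+O(\sqrt k\,\delta/\varepsilon)$. We also show that the factor $\sqrt{\log(1/\delta)}$ is unnecessary for product distributions: the cost of $\delta$ is additive. These results determine the sample complexity up to a constant factor, even for exponentially small success probabilities. For small $\alpha$ and $\varepsilon$, they locate the asymptotic threshold between $n_0$ and $2n_0$.

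The lower bound rests on a tail version of the fingerprinting method. The algorithm runs a single exponential mechanism on medians, in place of $k$ composed mechanisms on means.

## 1 Introduction

This paper asks how much data is needed to select a few good items from a long list without compromising the people who supply the data. For example, a medical study may record $d$ binary traits for each patient and wish to publish $k$ of the most common ones.

We use the model of Steinke and Ullman [SU17]. Let $\mathcal P_p$ be the product distribution on $\{0,1\}^d$ with mean $p$. An algorithm receives $X\leftarrow\mathcal P_p^n$ and outputs a set $S$ of $k$ coordinates. Write $p(S)=\sum_{j\in S}p^j$ and $\mathrm{top}_k(p)=\max_{|S|=k}p(S)$. The output is *$\alpha$-accurate* if
$$p(S)\ge \mathrm{top}_k(p)-\alpha k .$$
The algorithm must be $(\varepsilon,\delta)$-differentially private on all datasets. Throughout, we assume $d\ge16k$, $0<\alpha\le1/8$, $0<\varepsilon\le1$ and $0\le\delta\le1$, and we put
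$$L=\log(d/k),\qquad n_0=\sqrt{\frac\pi6}\cdot\frac{\sqrt k\,L}{\alpha\varepsilon}.$$

Without privacy, $O(L/\alpha^2)$ samples suffice. Repeating the exponential mechanism [MT07] achieves privacy with $O(\sqrt{k\log(1/\delta)}\,\log(d)/(\alpha\varepsilon))$ further samples. In the other direction, [SU17] shows that expected error $k/10$ under $(1,1/nd)$-differential privacy requires $n\ge\frac1{14}\sqrt k\log\frac d{16k+208}$. This leaves open what can be done with fewer samples, and whether the factor $\sqrt{\log(1/\delta)}$ is needed.

Let $\mathrm{suc}(n)$ be the largest probability of an $\alpha$-accurate output that an $(\varepsilon,\delta)$-differentially private algorithm with $n$ samples can guarantee for every $p$. Our first result says that this probability collapses below $n_0$.

**Theorem 1 (Strong converse).**

*(a) There are absolute constants $c,C>0$ such that, if $n\le c\,n_0$, then*
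$$\mathrm{suc}(n)\le 2e^{-ckL}+\frac{C\alpha n\delta}{L}.$$

*(b) Let $\gamma\in(0,1)$ and $L\ge250/\gamma^2$. If $n\le(1-\gamma)\dfrac{\sqrt{1-9\alpha^2/4}}{1+44/\sqrt k}\;n_0$, then*
$$\mathrm{suc}(n)\le 2e^{-\gamma^2kL/80}+\frac{900\,\alpha n\delta}{\gamma L}.$$

For constant $\alpha$, both terms in (a) are necessary (Section 4.1). The first corresponds to guessing at random. The second corresponds to giving up the privacy of a few random individuals.

By Markov's inequality, expected error $\alpha k$ implies $(1+\gamma)\alpha$-accuracy with probability at least $\gamma/(1+\gamma)$. So in the setting of [SU17], as $k$ and $d/k$ grow, Theorem 1 raises the constant $1/14$ to $7.15-o(1)$. It also allows any $\delta=o(1/\sqrt k)$ in place of $1/nd$.

**Product Distributions vs. Worst-Case Datasets.** A footnote in [SU17] proposes group privacy as a way to bring $\delta$ into the lower bound. That reduction repeats rows, so it concerns algorithms that are accurate on worst-case datasets. Our second result shows that no such multiplicative factor is possible for product distributions.

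**Theorem 2.** *For every $\gamma\in(0,1)$ there is $C_\gamma\ge1$ with the following property. If $\alpha\sqrt k\ge C_\gamma$, $\varepsilon\le1/C_\gamma$, $\delta>0$, and*
$$n\ge\max\left\{(2+\gamma)\Big(1+\frac{C_\gamma}L\Big)n_0,\ \frac{C_\gamma\log(2/\delta)}{\varepsilon}\right\},$$
*then $\mathrm{suc}(n)\ge1-\gamma$.*

To compare the two theorems, let $\alpha,\varepsilon\to0$ and $\alpha\sqrt k,L\to\infty$, and suppose that $e^{-o(\varepsilon n_0)}\le\delta\le o(\varepsilon/\sqrt k)$. Then $\mathrm{suc}(n)$ rises from $o(1)$ to $1-o(1)$ between $(1-\gamma)n_0$ and $(2+\gamma)n_0$, wherever $\delta$ lies in this range. We do not close this factor of two, and our algorithms do not run in polynomial time.

**Dependence on All the Parameters.** Up to constant factors, the restrictions on $\alpha\sqrt k$ and $\varepsilon$ in Theorem 2 can be dropped.

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $C\big(e^{-kL/C}+\sqrt k\,\delta/\varepsilon\big)\le\rho\le0.99$, the least $n$ with $\mathrm{suc}(n)\ge\rho$ is*
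$$\Theta\left(\frac L{\alpha^2}+\frac{\sqrt k\,L}{\alpha\varepsilon}+\frac1\varepsilon\min\Big\{\log\frac{\rho\varepsilon}\delta,\ kL\Big\}\right).$$

Since $\log d=O(\sqrt kL)$, the sample complexity at the parameters of [SU17] is $\Theta(\sqrt k\log(d/k))$, with no further logarithmic factor.

**Application to Multiple Hypothesis Testing.** The lower bound also limits partial success. Suppose that a private procedure reports at most $k$ coordinates and that $L$ is large. With a small constant times $\sqrt kL/\varepsilon$ samples, it can be forced to make fewer than $k/100$ true discoveries although $k$ are available, except with probability $e^{-\Omega(kL)}+O(n\delta/L)$ (Corollary 11).

### 1.1 Techniques

Our lower bounds follow from one tail inequality. For $\beta>0$ and $\mu\ge0$, call a probability density $g$ on $[0,1]$ *$(\beta,\mu)$-steep* if there is a function $v:[0,1]\to[0,1]$ with $v(t)^2\le t$ such that $gv$ is continuously differentiable and
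$$-(gv)'(t)\ge(\beta t-\mu)\,g(t)\qquad\text{for all }t\in[0,1].$$
The beta priors used for selection in [SU17] are steep (Lemma 7).

**Theorem 4 (Main Lower Bound).** *Let $T^1,\dots,T^d$ be independent draws from a $(\beta,\mu)$-steep density. Let $0<A\le3/4$, let $P^j=\frac12+A(T^j-\frac12)$, and let $X\leftarrow\mathcal P_P^n$. Let $M$ be an $(\varepsilon,\delta)$-differentially private algorithm that outputs a set of at most $k$ coordinates. Suppose that $\tau,s>0$ and*
$$b:=\beta\tau-\mu-\frac{n\varepsilon A}{\sqrt k}\left(\sqrt{\frac{2\tau}{\pi(1-A^2)}}+\frac{20}{\sqrt k}\right)>0 .$$
*Then*
$$\mathbb P\Big[\sum_{j\in M(X)}T^j\ge(\tau+s)k\Big]\le e^{-bsk}+\frac{60An\delta}b .$$

**Overview of the Analysis.** The argument of [SU17] bounds the expected correlation $\mathbb E[Z]$ between the output and the data from above and below. We bound $\mathbb E[\phi(U)Z]$ instead, where $U=\sum_{j\in M(X)}T^j$ is the quality of the output. Given the population, $\phi(U)$ is a function of the output, so privacy still gives an upper bound. In the lower bound, integration by parts produces one extra term, involving $\phi'$. Together these give $\mathbb E[b\phi(U)-\phi'(U)]\le O(An\delta)$, and an exponential $\phi$ turns this into a tail bound.

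The algorithm uses the fact that the sum of a random row over a $k$-set has standard deviation $O(\sqrt k)$, although its range is $k$. Changing a small fraction $\eta$ of the rows should therefore move the median of these sums by only $O(\eta\sqrt k)$. We have too few samples to show this for all $k$-sets by a union bound. However, privacy only requires the normalizing sum of the exponential mechanism to be stable. That follows from a first-moment bound, and it can be tested privately.

### 1.2 Relationship to Previous Lower Bounds and Algorithms

Fingerprinting lower bounds originate in [BUV14, DSSUV15] and were applied to selection in [BU17, SU17]. Later work treats other statistical models and priors, including sparse estimation with its dependence on $\varepsilon$ and the accuracy [CWZ21, CWZ23, KMS22, LT24]. Gaucher et al. [GLSUZ26] weight each coordinate of an attack by a function of its parameter, as we do. The factor $\sqrt{\log(1/\delta)}$ is necessary for query release on worst-case data [SU16, LT24].

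The closest precedent we know for Theorem 1 is due to Peter, Tsfadia and Ullman [PTU24]. They show that weakly accurate release of $d$ marginals, with success probability $\rho$ and $\delta=\rho/4n$, requires $\Omega(\sqrt d/\log^{1.5}(d/\rho))$ samples. That bound deteriorates as $\rho$ decreases and does not concern selection. Exponential test functions are standard in Stein's method for concentration [Cha07]. The Gaussian extremal problem behind Lemma 8 also appears in local privacy [AFT22].

Later top-$k$ algorithms [DR19, QSZ21, CLNSS23] do not improve on the $\sqrt{k\log(1/\delta)}$ scaling. Under pure privacy, product distributions are known to be easier than general ones for mean estimation [BKSW19]. Our mechanism adapts propose-test-release [DL09] and the restricted exponential mechanism [BGSUZ21, LKO22], with a ratio test like those of [BGSUZ21, AJRV23]. Our contribution on this side is the choice of score and its analysis with far fewer than $\log\binom dk$ samples.

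## 2 Preliminaries

### 2.1 Notational Conventions

Subscripts index rows and superscripts index coordinates. Logarithms are natural. We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. The letter $G$ denotes a standard normal variable, and $\mathrm{Lap}(z)$ is Laplace noise of scale $z$.

### 2.2 Differential Privacy

Two datasets are *neighbors* if they differ in at most one row.

**Definition 5 ([DMNS06]).** An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P[M(x)\in E]\le e^\varepsilon\,\mathbb P[M(x')\in E]+\delta$ for all neighbors $x,x'$ and all sets $E$.

We use the Laplace and exponential mechanisms, basic composition, and two further standard facts.

- *Group privacy.* Any two datasets with $n$ rows satisfy $\mathbb P[M(x)\in E]\le e^{\varepsilon n}\big(\mathbb P[M(x')\in E]+\delta/\varepsilon\big)$.
- *Subsampling* [BBG18]. Running an $(\varepsilon',\delta')$-private algorithm on $n'$ of the $n$ rows, chosen uniformly without replacement, is $\big(\frac{n'}n(e^{\varepsilon'}-1),\frac{n'}n\delta'\big)$-private.

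### 2.3 Normal Approximation

**Lemma 6 ([Gol10]).** *Let $W=\sum_j\xi_j$ have variance $\sigma^2$, where the $\xi_j$ are independent, have mean zero, and satisfy $|\xi_j|\le a$. There is a standard normal $G$, determined by $W$ and an independent uniform variable, with $\mathbb E|W-\sigma G|\le a$.*

Goldstein proves that the distribution functions of $W/\sigma$ and $G$ are within $\sigma^{-3}\sum_j\mathbb E|\xi_j|^3\le a/\sigma$ in $L^1$. The quantile coupling attains this distance. The case $\sigma=0$ is trivial.

### 2.4 Steep Distributions

**Lemma 7.**

*(a) For $\beta\ge2$, the $\mathsf{Beta}(\beta/2,\beta/2)$ density is $(\beta,\beta/2)$-steep.*

*(b) For $\beta,\theta>0$, the density $g_{\beta,\theta}(t)\propto\exp(-\frac23\beta(t+\theta)^{3/2})$ is $(\beta,\theta^{-1/2})$-steep. For $\eta\in(0,1)$, it gives $[1-\eta,1]$ probability at least $\eta\exp(-\frac23\beta(1+\theta)^{3/2})$.*

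*Proof.* In (a), take $v(t)=t(1-t)$. Then $-(gv)'=\beta(t-\frac12)g$.

In (b), take $v(t)=t/\sqrt{t+\theta}$. Then $-(gv)'=(\beta t-v')g$ and $v'\le\theta^{-1/2}$. The last claim holds because the unnormalized density is decreasing and has integral at most $1$. ∎

## 3 Proof of the Main Lower Bound (Theorem 4)

Fix the objects in Theorem 4, and let $v$ witness the steepness of the density $g$. For a set $S$ and a row $y$, define
$$W_S(y)=\sum_{j\in S}\frac{A\,v(T^j)}{P^j(1-P^j)}\,(y^j-P^j),\qquad Z=\sum_{i=1}^nW_{M(X)}(X_i),\qquad U=\sum_{j\in M(X)}T^j .$$
Since $P^j(1-P^j)\ge(1-A^2)/4$, every coefficient of $W_S$ lies in $[0,a]$, where $a=10A$. Let $\sigma_S^2$ be the variance of $W_S(Y)$ for a fresh row $Y\leftarrow\mathcal P_P$, conditional on $T$. For $|S|\le k$ we have
$$\sigma_S\le\frac{a\sqrt k}2,\qquad \sigma_S^2=\sum_{j\in S}\frac{A^2v(T^j)^2}{P^j(1-P^j)}\le\frac{4A^2}{1-A^2}\sum_{j\in S}T^j. \tag{1}$$
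Let $\phi:\mathbb R\to[0,1]$ be nondecreasing, continuous and piecewise continuously differentiable, with right derivative $\phi'$.

### 3.1 Upper Bound via Privacy

**Lemma 8.**
$$\mathbb E[\phi(U)Z]\le n\varepsilon\,\mathbb E\left[\phi(U)\Big(\frac{\sigma_{M(X)}}{\sqrt{2\pi}}+2a\Big)\right]+6n\delta ak .$$

*Proof.* Condition on $T$ and fix $i$. Write $S=M(X)$ and $f_S=\phi(\sum_{j\in S}T^j)$. Attach independent uniform variables to $X_i$ and to the fresh row $Y$, and regard them as parts of these rows that $M$ ignores. For every function $h$ with values in $[0,h_{\max}]$,
$$\mathbb E\,h(S,X_i,Y)\le e^\varepsilon\,\mathbb E\,h(S,Y,X_i)+\delta h_{\max}. \tag{2}$$
To see this, condition on $X$ and $Y$, and use privacy to replace $X_i$ by $Y$ in the input of $M$. Then exchange the names of these two identically distributed rows.

By Lemma 6, for each fixed $S$ there is a function $G_S$ such that $G_S(Y)$ is standard normal and $\mathbb E|W_S(Y)-\sigma_SG_S(Y)|\le a$. Let $H_S$ be $G_S$ clipped to $[-K,K]$, where $K=k^{1/4}$. Write
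$$W_S=\sigma_SH_S+V_S .$$
We bound the two terms separately.

*The remainder.* For all $z\ge0$ we have $(z-K)_+\le4z^3/(27K^2)$, so $\mathbb E(|G|-K)_+\le0.24/\sqrt k$. With (1), this shows that for each fixed $S$,
$$\mathbb E\,V_S(Y)=0,\qquad \mathbb E|V_S(Y)|\le1.12a,\qquad |V_S|\le1.5ak .$$
Apply (2) to $h(S,y,y')=f_SV_S(y)_+$ and to $h(S,y,y')=f_SV_S(y')_-$. Since $Y$ is independent of $S$, we obtain
$$\mathbb E[f_SV_S(X_i)]\le0.56a(e^\varepsilon-e^{-\varepsilon})\,\mathbb E f_S+3\delta ak\le2\varepsilon a\,\mathbb Ef_S+3\delta ak. \tag{3}$$

*The main term.* Let $\kappa=\varepsilon/\sqrt{2\pi}$, and let $e_\pm=\mathbb E(H_S(Y)-\kappa)_\pm$. These numbers do not depend on $S$. They satisfy $e_-=e_++\kappa$ and $e_-\ge\int_0^1\mathbb P[G>z]\,dz>0.3$.

The function $z\mapsto\mathbb E(G-z)_+$ has second derivative at most $1/\sqrt{2\pi}$. Hence
$$e_+\le\mathbb E(G-\kappa)_+\le\frac1{\sqrt{2\pi}}\Big(1-\frac\varepsilon2+\frac{\varepsilon^2}{4\pi}\Big)\le\frac\kappa{e^\varepsilon-1}.$$
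The last step uses $\frac\varepsilon{e^\varepsilon-1}\ge1-\frac\varepsilon2+\frac{\varepsilon^2}{12}-\frac{\varepsilon^4}{720}$ and $\frac1{12}-\frac1{720}>\frac1{4\pi}$. It follows that $e^\varepsilon e_+\le e_-$.

Now apply (2) to
$$h(S,y,y')=f_S\,\sigma_S\,(H_S(y)-\kappa)_+\,(H_S(y')-\kappa)_-\,/\,e_- ,$$
which is at most $\frac{a\sqrt k}2\cdot1.4K^2/0.3\le3ak$. Averaging over $Y$ on both sides gives
$$\mathbb E[f_S\sigma_S(H_S(X_i)-\kappa)_+]\le\mathbb E[f_S\sigma_S(H_S(X_i)-\kappa)_-]+3\delta ak .$$
Equivalently, $\mathbb E[f_S\sigma_SH_S(X_i)]\le\kappa\,\mathbb E[f_S\sigma_S]+3\delta ak$. Add (3), sum over $i$, and average over $T$. ∎

### 3.2 Lower Bound via Accuracy

**Lemma 9 (Weighted fingerprinting lemma).**
$$\mathbb E[\phi(U)Z]\ge\mathbb E\big[\phi(U)(\beta U-\mu k)-k\,\phi'(U)\big].$$

*Proof.* The function $\omega_S(t)=\mathbb P[M(X)=S\mid T=t]$ is a polynomial in $t$. Differentiating the Bernoulli likelihood, as in [DSSUV15, SU17], gives
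$$\partial_j\omega_S(t)=\mathbb E\left[\mathbf 1\{M(X)=S\}\sum_i\frac{A(X_i^j-P^j)}{P^j(1-P^j)}\ \Big|\ T=t\right].$$
Therefore, with $T(S)=\sum_{j\in S}T^j$,
$$\mathbb E[\phi(U)Z]=\sum_S\sum_{j\in S}\mathbb E\big[\phi(T(S))\,v(T^j)\,\partial_j\omega_S(T)\big].$$
Fix $S$, an index $j\in S$, and all coordinates of $t$ other than $t^j$. Below, $\phi$ and $\phi'$ are evaluated at $t(S)$, while $g$ and $v$ are evaluated at $t^j$. Integration by parts gives
$$\begin{aligned}\int_0^1\phi\,gv\,\partial_j\omega_S\,dt^j&=\big[\phi\,gv\,\omega_S\big]_0^1-\int_0^1\omega_S\big(\phi\,(gv)'+\phi'gv\big)\,dt^j\\&\ge\int_0^1\omega_S\big(\phi\cdot(\beta t^j-\mu)-\phi'\big)\,g\,dt^j .\end{aligned}$$
The boundary term is nonnegative because $v(0)=0$. We also used steepness, $\phi'\ge0$ and $v\le1$. Now average over the other coordinates, sum over $j\in S$ and over $S$, and use $|S|\le k$. ∎

### 3.3 Putting it Together

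*Proof of Theorem 4.* For $u\ge0$, let
$$\psi(u)=\beta u-\mu-\frac{n\varepsilon A}{\sqrt k}\left(\sqrt{\frac{2u}{\pi(1-A^2)}}+\frac{20}{\sqrt k}\right).$$
Combining Lemmas 8 and 9 with (1) and dividing by $k$ gives
$$\mathbb E\big[\phi(U)\,\psi(U/k)-\phi'(U)\big]\le60An\delta .$$
The function $\psi$ is convex, with $\psi(0)\le0$ and $\psi(\tau)=b>0$. So $\psi(u)\ge b$ for all $u\ge\tau$. Choose
$$\phi(u)=\Big(\min\{1,e^{b(u-(\tau+s)k)}\}-e^{-bsk}\Big)_+ .$$
This vanishes for $u\le\tau k$, so $\mathbb E[b\phi(U)-\phi'(U)]\le60An\delta$. On each of the three pieces of $\phi$,
$$b\phi(u)-\phi'(u)\ge b\big(\mathbf 1\{u\ge(\tau+s)k\}-e^{-bsk}\big).$$
Taking expectations proves the theorem. ∎

## 4 Using the Lower Bound

To pass from a random mean to a fixed one, we need the prior to supply $k$ good coordinates.

**Lemma 10.** *In Theorem 4, suppose that $\mathbb P[T^j\ge t_*]\ge2k/d$. Then there is $t\in[0,1]^d$, with at least $k$ coordinates in $[t_*,1]$, such that*
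$$\mathbb P[U\ge(\tau+s)k\mid T=t]\le2e^{-bsk}+120An\delta/b .$$
*If $\tau+s=t_*-\alpha/A$, then $\mathrm{suc}(n)$ obeys the same bound.*

*Proof.* The number of $j$ with $T^j\ge t_*$ has mean $N\ge2k$ and variance at most $N$. By Chebyshev's inequality, it is at most $k-1$ with probability at most $N/(N/2+1)^2\le1/2$. Conditioning on the complementary event at most doubles the bound of Theorem 4, so a suitable $t$ exists. For this $t$, every $\alpha$-accurate output has $U\ge(t_*-\alpha/A)k$. ∎

### 4.1 Application to Approximate Top-$k$ Selection

*Proof of Theorem 1.* We begin with (b). Set $\eta=\gamma/16$ and use the prior $g_{\beta,\eta}$, with
$$\beta=\tfrac32(1-2\eta)L,\quad A=\tfrac32\alpha,\quad t_*=1-\eta,\quad\tau=\tfrac13-2\eta,\quad s=\eta .$$
We have $(1-2\eta)(1+\eta)^{3/2}\le e^{-\eta/2}\le1-\eta/4$. Lemma 7 therefore gives
$$\mathbb P[T^j\ge t_*]\ge\eta\,e^{\eta L/4}\cdot\frac kd\ge\frac{2k}d,$$
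because $L\ge250/\gamma^2\ge(64/\gamma)\log(32/\gamma)$.

Next, $\beta\tau=\frac L2(1-2\eta)(1-6\eta)\ge\frac L2(1-\gamma/2)$ and $\mu=4/\sqrt\gamma$. By the hypothesis on $n$, the last term in the definition of $b$ is at most
$$\frac{1-\gamma}{1+44/\sqrt k}\cdot\frac32\sqrt{\frac\pi6}\,L\left(\sqrt{\frac2{3\pi}}+\frac{20}{\sqrt k}\right)\le(1-\gamma)\frac L2 .$$
Thus $b\ge\gamma L/4-4/\sqrt\gamma\ge\gamma L/5$, and Lemma 10 gives (b).

For $L\ge1000$, part (a) follows from (b) with $\gamma=1/2$. For $L<1000$, use the uniform prior, which is $(2,1)$-steep, with
$$A=4\alpha,\quad t_*=\tfrac78,\quad\tau=\tfrac9{16},\quad s=\tfrac1{16}.$$
Then $\mathbb P[T^j\ge t_*]=1/8\ge2k/d$. If $n\le\sqrt k/(1400\alpha\varepsilon)$, then $b\ge\frac18-84\alpha\varepsilon n/\sqrt k\ge\frac1{16}$. Lemma 10 gives $\mathrm{suc}(n)\le2e^{-k/256}+O(\alpha n\delta)$, which is (a) because $L$ is bounded. ∎

Two simple algorithms show that the terms in (a) are needed. A uniformly random $k$-set is accurate with probability at least $\binom dk^{-1}\ge e^{-k(L+1)}$.

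For the second term, Hoeffding's inequality and a union bound over $k$-sets show that the empirical top $k$ of $n'=O(L/\alpha^2)$ rows is accurate with probability $0.99$. Given $n\ge n'$ rows, run this procedure on a random subsample with probability $\min\{1,\delta n/n'\}$, and otherwise output a fixed set. Each row is read with probability at most $\delta$, so this is $(0,\delta)$-private. It succeeds with probability $\Omega(\min\{1,\alpha^2n\delta/L\})$.

### 4.2 Application to Multiple Hypothesis Testing

Call a reported coordinate $j$ a *true discovery* if $p^j\ge1/2$.

**Corollary 11.** *Let $r$ be an integer with $64k/L\le r\le k$, and let $n\le\sqrt r\,L/(1024\varepsilon)$. Let $M$ be $(\varepsilon,\delta)$-differentially private and report at most $k$ coordinates. There is a mean $p$, with at least $k$ coordinates in $[3/4,1]$, on which $M$ makes $r$ or more true discoveries with probability at most*
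$$2e^{-r^2L/(128k)}+\frac{2880\,kn\delta}{rL}.$$

*Proof.* Use the prior $g_{L/4,1}$ with $A=3/4$, $t_*=5/6$ and $\tau=s=r/(4k)$. Since $L\ge64$, we have $\mathbb P[T^j\ge t_*]\ge\frac16e^{-L/2}\ge2k/d$. Also $T^j\ge t_*$ means that $P^j\ge3/4$, and $r$ true discoveries force $U\ge r/2$. Finally,
$$b\ge\frac{rL}{16k}-1-\frac{16n\varepsilon\sqrt r}k\ge\frac{rL}{32k}.$$
Apply Lemma 10. ∎

## 5 The Matching Algorithm (Theorem 2)

Let $\mathcal W\subset[0,1]^d$ be a finite set of candidates and let $\lambda>0$. Define the Gibbs distribution
$$\nu_p(w)=e^{\lambda\langle w,p\rangle}/F,\qquad F=\sum_{w\in\mathcal W}e^{\lambda\langle w,p\rangle}.$$
We first give a private algorithm that avoids any set of small Gibbs probability. We then choose $\mathcal W$ so that the inaccurate candidates form such a set.

**Proposition 12.** *Let $0<\eta\le1/30$, $\varepsilon\le\eta^4/2$, $\delta>0$ and $\sigma\ge\eta^{-4}$. Suppose that $\|w\|_2\le2\sigma$ for all $w\in\mathcal W$. Put $\Lambda=\lambda\sigma$, and assume*
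$$\varepsilon n\ge\max\big\{2\sqrt{2\pi}(1+15\eta)\Lambda,\ 2\eta^{-3}\log(36/\delta)\big\}. \tag{4}$$
*There is an $(\varepsilon,\delta)$-differentially private algorithm $M$ with outputs in $\mathcal W\cup\{\bot\}$ such that, for all $p$ and all $\mathcal V\subseteq\mathcal W$,*
$$\mathbb P_{X\leftarrow\mathcal P_p^n}\big[M(X)\in\mathcal V\cup\{\bot\}\big]\le5e^{-\eta^3\varepsilon n/2}+6e^\Lambda\,\nu_p(\mathcal V).$$

The hypotheses imply $\eta^2n\ge2$ and $9\Lambda\le\eta^4n$. Set
$$R=\lceil\eta n\rceil,\qquad J=\lceil\eta^2n\rceil,\qquad\varepsilon_1=(1-\eta)\varepsilon/2 .$$
For $-J\le r\le R+J$, let $q_r(w,x)$ be the $(\lceil n/2\rceil+r)$-th smallest of $\langle w,x_1\rangle,\dots,\langle w,x_n\rangle$. Define
$$F_r(x)=\sum_{w\in\mathcal W}e^{\lambda q_r(w,x)},\qquad h_x(w)=\max_{0\le r<R}e^{\lambda q_r(w,x)-\varepsilon_1r}.$$
For $0\le j\le J$, call $x$ *$j$-safe* if
$$F_{R+j}(x)\le\tfrac\delta9\,e^{\varepsilon_1R}\,F_{-j}(x).$$
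Let $D(x)$ be the largest such $j$, or $0$ if there is none.

**The algorithm.** If $D(x)+\mathrm{Lap}(1/(\eta\varepsilon))<J/2$, output $\bot$. Otherwise output $w$ with probability proportional to $h_x(w)$.

### 5.1 Privacy

Let $x,x'$ be neighbors. Order statistics interlace, so $q_r(w,x')\le q_{r+1}(w,x)$, and likewise with $x$ and $x'$ exchanged. Hence, if $x$ is $j$-safe with $j\ge1$, then both $x$ and $x'$ are $(j-1)$-safe. In particular $|D(x)-D(x')|\le1$, and the test is $(\eta\varepsilon,0)$-private.

If $D(x)=D(x')=0$, then by (4) the test passes on each dataset with probability at most $e^{-\eta^3\varepsilon n/2}\le\delta$. The privacy inequality follows in this case.

Otherwise both datasets are $0$-safe. Interlacing gives
$$h_{x'}(w)\le e^{\varepsilon_1}\big(h_x(w)+e^{\lambda q_R(w,x)-\varepsilon_1R}\big).$$
Write $h_x(E)=\sum_{w\in E}h_x(w)$. By $0$-safety and $F_0(x)\le h_x(\mathcal W)$, every $E\subseteq\mathcal W$ satisfies
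$$h_{x'}(E)\le e^{\varepsilon_1}\big(h_x(E)+\tfrac\delta9h_x(\mathcal W)\big).$$
Exchanging $x$ and $x'$ and taking $E=\mathcal W$ gives $h_x(\mathcal W)\le e^{\varepsilon_1}(1+\frac\delta9)h_{x'}(\mathcal W)$. Therefore
$$\frac{h_{x'}(E)}{h_{x'}(\mathcal W)}\le e^{2\varepsilon_1}\Big(1+\frac\delta9\Big)\Big(\frac{h_x(E)}{h_x(\mathcal W)}+\frac\delta9\Big)\le e^{2\varepsilon_1}\frac{h_x(E)}{h_x(\mathcal W)}+\delta .$$
Since $2\varepsilon_1+\eta\varepsilon=\varepsilon$, composing with the test proves the privacy claim of Proposition 12.

### 5.2 Accuracy

We only need to understand one candidate at a time. Put
$$u_+=\sqrt{2\pi}(\eta+6\eta^2),\qquad u_-=6\sqrt{2\pi}\,\eta^2 .$$

**Lemma 13.** *Fix $w\in\mathcal W$, let $X\leftarrow\mathcal P_p^n$, and let $Q_r=(q_r(w,X)-\langle w,p\rangle)/\sigma$. Then*
$$\mathbb P[Q_{-J}\le-u_-]\le e^{-2\eta^4n},\qquad\mathbb E\big(e^{\Lambda Q_{R+J}}-e^{\Lambda u_+}\big)_+\le2e^{-\eta^4n}.$$

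*Proof.* Let $W=\langle w,Y-p\rangle$ for $Y\leftarrow\mathcal P_p$. Its standard deviation $\sigma_w$ is at most $\sigma$. By Lemma 6 and Markov's inequality,
$$\mathbb P\big[|W-\sigma_wG|\ge\eta^2\sigma\big]\le1/(\eta^2\sigma)\le\eta^2 .$$
For $0\le z\le2\eta$, put $u=\sqrt{2\pi}(z+2\eta^2)$. For either choice of sign,
$$\mathbb P\big[\pm W\ge\sqrt{2\pi}\,\sigma(z+3\eta^2)\big]\le\mathbb P[G\ge u]+\eta^2\le\frac12-\frac{u-u^3/6}{\sqrt{2\pi}}+\eta^2\le\frac12-z. \tag{5}$$
The last step uses $u^3/(6\sqrt{2\pi})\le10\eta^3\le\eta^2$.

If $Q_{-J}\le-u_-$, then at least $(\frac12-2\eta^2)n$ rows have $W\le-\sigma u_-$. By (5) with $z=3\eta^2$ and Hoeffding's inequality, this has probability at most $e^{-2\eta^4n}$.

If $Q_{R+J}\ge u$, then at least $(\frac12-\eta-2\eta^2)n\ge n/4$ rows have $W\ge\sigma u$. By (5) with $z=\eta+3\eta^2$, we similarly get $\mathbb P[Q_{R+J}\ge u_+]\le e^{-2\eta^4n}$.

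For large $u$ we use Hoeffding's inequality in the form $\mathbb P[W\ge\sigma u]\le e^{-u^2/2}$. A union bound over sets of rows gives
$$\mathbb P[Q_{R+J}\ge u]\le2^ne^{-nu^2/8}\le e^{-nu}\qquad(u\ge9).$$
Since $9\Lambda\le\eta^4n$, the expectation in the lemma is
$$\int_{u_+}^\infty\Lambda e^{\Lambda u}\,\mathbb P[Q_{R+J}\ge u]\,du\le e^{9\Lambda-2\eta^4n}+\frac{\Lambda\,e^{-9(n-\Lambda)}}{n-\Lambda}\le2e^{-\eta^4n}.\qquad∎$$

*Proof of the accuracy claim in Proposition 12.* Average both bounds of Lemma 13 over $w\leftarrow\nu_p$ and apply Markov's inequality. With probability at least $1-4e^{-\eta^4n}$,
$$F_{R+J}(X)\le2Fe^{\Lambda u_+}\qquad\text{and}\qquad F_{-J}(X)\ge\tfrac12Fe^{-\Lambda u_-}. \tag{6}$$
Suppose that (6) holds. By (4) and the inequality $1+12\eta\le(1-2\eta)(1+15\eta)$,
$$\begin{aligned}\log\frac{F_{R+J}(X)}{F_{-J}(X)}&\le\log4+\sqrt{2\pi}\,\eta(1+12\eta)\Lambda\\&\le\log4+(1-2\eta)\frac{\eta\varepsilon n}2\le\log\frac\delta9+\varepsilon_1R .\end{aligned}$$
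So $D(X)=J$, and the test fails with probability at most $e^{-\eta^3\varepsilon n/2}$.

Under (6) we also have $h_X(\mathcal W)\ge\frac12Fe^{-\Lambda u_-}$. Since $h_X(w)\le e^{\lambda q_{R+J}(w,X)}$, Lemma 13 gives $\mathbb E\,h_X(\mathcal V)\le3Fe^{\Lambda u_+}\nu_p(\mathcal V)$. Hence the probability that (6) holds and the output lies in $\mathcal V$ is at most
$$6e^{\Lambda(u_++u_-)}\nu_p(\mathcal V)\le6e^\Lambda\nu_p(\mathcal V).$$
Adding the three failure probabilities proves the claim. ∎

### 5.3 Application to Approximate Top-$k$ Selection

Indicator vectors of $k$-sets would give the right order of magnitude. Graded weights give a better constant, by a telescoping argument in the spirit of thermodynamic integration.

For an integer $B$ with $2\le B\le k$, let $m=\lfloor k/B\rfloor$. Let $\mathcal W$ consist of the vectors that take each of the values $\frac1B,\frac2B,\dots,1$ exactly $m$ times and are zero elsewhere. Write $S_w$ for the support of $w$, and put
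$$\bar L=L+1+(B+1)\log B .$$

**Lemma 14.** *For every $p$ and every $z\ge0$,*
$$\nu_p\big(\{w:p(S_w)\le\mathrm{top}_{Bm}(p)-z\}\big)\le e^{(k\bar L-\lambda z)/B}.$$

*Proof.* Rank the coordinates by their means, breaking ties in a fixed way. Let $\mathrm{top}_r(E)$ denote the sum of the $r$ largest means in a set $E$.

Given $w$, let $I=\{j:w^j\ge2/B\}$, and let $N$ consist of the best $m$ coordinates outside $I$. Let $w'\in\mathcal W$ be supported on $I\cup N$, with larger weights on better coordinates. For $1\le l\le B$, we claim that
$$\mathrm{top}_{lm}(I\cup N)\ge\mathrm{top}_{(l-1)m}(I)+\mathrm{top}_{lm}(p)-\mathrm{top}_{(l-1)m}(p). \tag{7}$$
To see this, remove the best $(l-1)m$ elements of $I$ from $\{1,\dots,d\}$. The best $m$ remaining coordinates lie in $I\cup N$. Their total is at least that of the coordinates with overall ranks $(l-1)m+1,\dots,lm$. This proves (7).

Decomposing $w'$ and $w$ into level sets gives
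$$B\langle w',p\rangle=\sum_{l=1}^B\mathrm{top}_{lm}(I\cup N),\qquad B\langle w,p\rangle\le p(S_w)+\sum_{l=1}^B\mathrm{top}_{(l-1)m}(I).$$
Summing (7) over $l$ therefore yields $B\langle w'-w,p\rangle\ge\mathrm{top}_{Bm}(p)-p(S_w)$. So every $w$ in the set under consideration satisfies $\nu_p(w)\le e^{-\lambda z/B}\nu_p(w')$.

Finally, $w$ is determined by its weights on $I\subseteq S_{w'}$ and by its $m$ coordinates of weight $1/B$. Each $w'$ thus has at most
$$B^k\binom dm\le B^k(eBd/k)^{k/B}=e^{k\bar L/B}$$
preimages. Summing over $w$ proves the lemma. ∎

*Proof of Theorem 2.* Choose an integer $B\ge30$ with $44/B\le\gamma$ and $11e^{-B}\le\gamma$, and put $\eta=1/B$. For large enough $C_\gamma$, the hypotheses give
$$\alpha\sqrt k\ge4B^4,\qquad\varepsilon\le\eta^4/2,\qquad n\ge(2+44\eta)\,n_0\bar L/L,\qquad\varepsilon n\ge2\eta^{-3}\log(36/\delta).$$
Set
$$\sigma=(1+\eta)\sqrt{k/12},\qquad\lambda=(1+3\eta)\bar L/\alpha .$$
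Then $\sigma\ge\eta^{-4}$ and $\|w\|_2^2=m\frac{(B+1)(2B+1)}{6B}\le4\sigma^2$. Condition (4) holds because $(1+15\eta)(1+3\eta)(1+\eta)\le1+22\eta$.

Run the algorithm of Proposition 12. If it returns $w$, output a $k$-set containing $S_w$, chosen by a fixed rule. If it returns $\bot$, output a fixed $k$-set.

Since $k-Bm\le B\le\eta\alpha k$, a candidate $w$ can lead to an inaccurate output only if
$$p(S_w)\le\mathrm{top}_{Bm}(p)-(1-\eta)\alpha k .$$
We have $(1+3\eta)(1-\eta)\ge1+1.9\eta$. So by Lemma 14, these candidates have Gibbs probability at most $e^{-1.9\eta^2k\bar L}$. Also $\Lambda\le\sqrt k\bar L/(2\alpha)\le\eta^2k\bar L/2$. Since $\varepsilon n\ge\sqrt k\ge4B^4$, the failure probability is at most
$$5e^{-\eta^3\varepsilon n/2}+6e^{-\eta^2k\bar L}\le11e^{-B}\le\gamma.\qquad∎$$

## A The Sample Complexity (Theorem 3)

When $\alpha\sqrt k$ is bounded or $\delta$ is extremely small, we use a purely private algorithm. It applies the exponential mechanism to a minimum-distance score, in the manner of [DeL01, BKSW19, AUZ23, HKMN23].

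**Proposition 15.** *There is an $(\varepsilon,0)$-differentially private algorithm that is $\alpha$-accurate with probability at least $0.99$ and uses*
$$n=O\Big(\frac L{\alpha^2}+\frac{\sqrt kL}{\alpha\varepsilon}+\frac{kL}\varepsilon\Big)$$
*samples.*

*Proof.* Let $\zeta=\min\{1,\alpha\sqrt k\}$, and take $n=\lceil C(kL/\zeta^2+kL/(\zeta\varepsilon))\rceil$ for a large constant $C$. This has the stated order.

For a $k$-set $S$, let $\Delta_S(\mathcal P,\mathcal P')$ be the largest difference between the probabilities that $\mathcal P$ and $\mathcal P'$ assign to a halfspace in the coordinates $S$. For two product distributions, this equals the total variation distance between their marginals on $S$. Indeed, the log-likelihood ratio is affine when all means lie in $(0,1)$, and the general case follows by continuity.

By [Kon24, Theorem 1], Bernoulli products with means $u$ and $u'$ have total variation distance at least $\frac16\min\{1,\|u-u'\|_2\}$. Hence
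$$\Delta_S(\mathcal P_p,\mathcal P_{p'})\ge\tfrac16\min\big\{1,\ |p(S)-p'(S)|/\sqrt k\big\}. \tag{8}$$

Let $\bar X$ and $\hat{\mathcal P}$ be the empirical mean and the empirical distribution. The algorithm first releases
$$t=\mathrm{top}_k(\bar X)-\alpha k/4+\mathrm{Lap}(2k/(\varepsilon n)).$$
It then samples a $k$-set $S$ with probability proportional to $e^{-\varepsilon n\ell(S)/4}$, where
$$\ell(S)=\inf\{\Delta_S(\hat{\mathcal P},\mathcal P_{p'}):p'\in[0,1]^d,\ p'(S)\ge t\},$$
and $\ell(S)=1$ if no such $p'$ exists. For fixed $t$, the score $\ell$ has sensitivity $1/n$. So each of the two steps is $(\varepsilon/2,0)$-private.

With probability at least $0.995$,
$$\mathrm{top}_k(p)-\alpha k/2\le t\le\mathrm{top}_k(p)\qquad\text{and}\qquad\max_S\Delta_S(\hat{\mathcal P},\mathcal P_p)\le\zeta/48 .$$
The first statement follows from Hoeffding's inequality, a union bound over $k$-sets, and the Laplace tail. For the second, halfspaces in $k$ variables have VC dimension at most $k+1$, so $\mathbb E\,\Delta_S(\hat{\mathcal P},\mathcal P_p)=O(\sqrt{k/n})$ [DeL01]. McDiarmid's inequality and a union bound then bound the maximum by $O(\sqrt{kL/n})$.

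On this event, an optimal set has $\ell\le\zeta/48$. By (8) and the triangle inequality, every inaccurate set has $\ell\ge\zeta/12-\zeta/48$. An inaccurate set is therefore chosen with probability at most $\binom dke^{-\varepsilon n\zeta/96}\le0.005$. ∎

*Proof of Theorem 3.* Take $C\ge16$ sufficiently large.

*Lower bound.* Suppose that $M$ guarantees success probability $\rho$ with $n$ samples. Theorem 1(a) and the hypothesis on $\rho$ give $n>cn_0$.

For the other two terms, let $I$ be a uniformly random $k$-set and let $p=\frac12+2\alpha\mathbf 1_I$. A set $S$ is accurate only if $|S\cap I|\ge k/2$. If $M$ is run on uniformly random data that is independent of $I$, this has probability at most $2^k(k/d)^{k/2}\le e^{-kL/4}$.

The likelihood ratio of the true data to uniform data has second moment $(1+16\alpha^2)^{nk}$. The Cauchy–Schwarz inequality and group privacy give, respectively,
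$$\rho^2\le(1+16\alpha^2)^{nk}\,e^{-kL/4},\qquad\rho\le e^{\varepsilon n}\big(e^{-kL/4}+\delta/\varepsilon\big).$$
We have $\rho\ge16e^{-kL/16}$ and $\rho\varepsilon/\delta\ge16$. So the first inequality gives $n\ge L/(128\alpha^2)$, and the second gives $\varepsilon n\ge\min\{\frac18kL,\frac12\log(\rho\varepsilon/\delta)\}$.

*Upper bound.* Let $C_{0.01}$ be the constant of Theorem 2. If $\alpha\sqrt k<C_{0.01}$ or $\log(\rho\varepsilon/\delta)\ge kL$, then Proposition 15 suffices.

Otherwise, apply Theorem 2 with privacy parameters $\varepsilon'=1/C_{0.01}$ and $\delta'=\delta/(\rho\varepsilon)$. This gives success probability $0.99$ with
$$n'=O\big(\sqrt kL/\alpha+\log(\rho\varepsilon/\delta)\big)$$
samples. Run that algorithm on a random subsample of $n'$ out of $n=\lceil2n'/\varepsilon\rceil$ rows, which makes it $(\varepsilon,\delta/(2\rho))$-private. Finally, do so only with probability $\rho/0.99$, and otherwise output a fixed set. The result is $(\varepsilon,\delta)$-private and succeeds with probability at least $\rho$. ∎
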